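\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hmargin=3cm,vmargin=3.5cm]{geometry}

\newcommand{\vbar}{\,|\,}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Pole and Tails of the Log-$t$ Shrinkage Prior\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-$t$ prior of Schmidt and Makalic is a normal scale mixture in which the logarithm of the scale has a Student-$t$ distribution. Their main theorem says that, for every choice of hyperparameters, the marginal density diverges at the origin at least as fast as any integrable power and has tails of order $|\beta|^{-1}(\log|\beta|)^{-\alpha-1}$. The original proof uses special functions and an auxiliary prior at the origin, and a theorem on regular variation in the tails.

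We obtain both statements from one substitution and the triangle inequality. These show that the marginal density lies, at every $\beta\neq0$, between two constant multiples of the mixing density at $|\beta|$. No integral is split, no limit is taken under an integral, and no result on scale mixtures or regular variation is needed. The bound also gives the exact order of the pole. Short further arguments give the asymptotic constant, the corresponding results for the log-Laplace prior, and a Kullback--Leibler risk bound at the origin of order $(\log\log n)/n$.
\end{abstract}

\section{Introduction}

In the multiple means problem, unknown coefficients $\beta_j$ are to be recovered from independent observations $y_j\sim N(\beta_j,1)$. When most coefficients are expected to be negligible, a common Bayesian model is the global-local hierarchy \citep{PolsonScott10}
\[
	\beta_j \vbar \lambda_j,\tau \sim N(0,\lambda_j^2\tau^2), \qquad \lambda_j\sim p(\lambda_j)\,d\lambda_j ,
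\]
with a scale $\lambda_j$ for each coefficient and a scale $\tau$ shared by all of them. Since the work of \citet{CarvalhoPolson10} on the horseshoe, a choice of $p(\lambda_j)$ has usually been judged by two features of the marginal density of $\beta_j$:
\begin{itemize}
	\item {\em Property I:} it diverges at the origin, so that noise is shrunk strongly;
	\item {\em Property II:} its tails are at least as heavy as Cauchy tails, so that large signals are left nearly intact.
\end{itemize}
From now on we set $\tau=1$ and drop the index $j$.

\citet{SchmidtMakalic18} let $\log\lambda$ follow a Student-$t$ distribution with $\alpha$ degrees of freedom and scale $\psi$. Their central result, Theorem~4 of that paper, states that for all $\alpha>0$ and $\psi>0$ the marginal density $\pi_t$ satisfies
\begin{align}
	\label{eq:pole}
	\pi_t(\beta) &= \Omega\left(|\beta|^{-1+1/c}\right) && \text{as } |\beta|\to0, \text{ for every } c>0,\\
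	\label{eq:tail}
	\pi_t(\beta) &\asymp |\beta|^{-1}(\log|\beta|)^{-\alpha-1} && \text{as } |\beta|\to\infty .
\end{align}
Here $g=\Omega(h)$ means that $g/h$ is eventually bounded below by a positive constant, and $g\asymp h$ means that it is also eventually bounded above. The theorem allows $\psi$ to be learned from the data without giving up either property.

The original proofs of (\ref{eq:pole}) and (\ref{eq:tail}) are unrelated to each other. The first goes through the log-Laplace prior and expansions of special functions, and the second invokes a theorem of \citet{BarndorffNielsenEtAl82}. Special cases and related mixtures have since been studied by \citet{WomackYang19}, \citet{HamuraEtAl22} and \citet{KulkarniEtAl26}.

\subsection{Our Contribution}

We prove (\ref{eq:pole}) and (\ref{eq:tail}) together, for all $\alpha>0$ and $\psi>0$. On the logarithmic scale, multiplying $\lambda$ by a normal variable is a random shift. A shift by $w$ changes a Student-$t$ density by a factor that is at most polynomial in $|w|$, wherever the density is evaluated. Averaging over the shift therefore changes it by at most a constant factor. These three sentences are Proposition~\ref{prop:average}, Proposition~\ref{prop:shift} and Theorem~\ref{thm:main}, and they make up the whole proof. Theorems~\ref{thm:constant}--\ref{thm:KL} are supplements on which it does not depend.

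Neither ingredient is new. The first is the usual formula for the density of a product. The second is a form of Peetre's inequality, and integrating such an inequality against a kernel is a standard device in the theory of moderate weights (see \citealp{Grochenig07}). Our contribution is to observe that these two facts replace both halves of the original argument and give a stronger conclusion. Section~\ref{sec:comparison} makes the comparison with earlier proofs.

\section{Log-Scale Prior Distributions}

Let $\xi=\log\lambda$ have density $f$, so that $\lambda$ has density $f(\log\lambda)/\lambda$, and let $\beta\vbar\lambda\sim N(0,\lambda^2)$. Writing $\phi$ for the standard normal density, the marginal density of $\beta$ is
\begin{equation}
	\label{eq:marginal}
	\pi_f(\beta)=\int_0^\infty \phi(\beta/\lambda)\,f(\log\lambda)\,\frac{d\lambda}{\lambda^2}.
\end{equation}
Throughout, $Z$ is a standard normal variable and $W=\log|Z|$. All proofs are in the Appendix.

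\subsection{The Marginal Density in $\xi$ Space}

The marginal density is an average of translates of $f$.

\begin{proposition}
\label{prop:average}
For every $\beta\neq0$,
\begin{equation}
	\label{eq:average}
	2|\beta|\,\pi_f(\beta)=\int_0^\infty f(\log|\beta|-\log z)\,2\phi(z)\,dz=\E{f(\log|\beta|-W)}.
\end{equation}
\end{proposition}

The limits $|\beta|\to0$ and $|\beta|\to\infty$ now correspond to the two tails of $f$, which is why they can be treated at once.

\subsection{The Log-$t$ Prior}

Put $s=\psi\sqrt{\alpha}$. The Student-$t$ density with $\alpha$ degrees of freedom and scale $\psi$ is
\begin{equation}
	\label{eq:t}
	f_t(\xi)=\frac{C}{r(\xi)^{\alpha+1}},\qquad r(\xi)=\sqrt{s^2+\xi^2},\qquad
	C=\frac{s^\alpha\,\Gamma((\alpha+1)/2)}{\sqrt{\pi}\,\Gamma(\alpha/2)},
\end{equation}
and $\pi_t$ is (\ref{eq:marginal}) with $f=f_t$. Since $r(\xi)$ is the length of the vector $(s,\xi)$, the triangle inequality controls the effect of a shift.

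\begin{proposition}
\label{prop:shift}
For all real $x$ and $w$,
\begin{equation}
	\label{eq:shift}
	\left(1+\frac{|w|}{s}\right)^{-\alpha-1}\le\frac{f_t(x-w)}{f_t(x)}\le\left(1+\frac{|w|}{s}\right)^{\alpha+1}.
\end{equation}
\end{proposition}

The important feature is that neither bound involves $x$.

\section{Discussion and Theoretical Results}

Averaging (\ref{eq:shift}) over $w=W$ gives the main result.

\begin{theorem}
\label{thm:main}
Let $\alpha>0$, $\psi>0$ and $V=(1+|W|/s)^{\alpha+1}$. For every $\beta\neq0$,
\begin{equation}
	\label{eq:main}
	0<\E{V^{-1}}\le\frac{2|\beta|\,\pi_t(\beta)}{f_t(\log|\beta|)}\le\E{V}<\infty .
\end{equation}
Consequently,
\begin{equation}
	\label{eq:both}
	\pi_t(\beta)\asymp|\beta|^{-1}\bigl|\log|\beta|\bigr|^{-\alpha-1}
	\quad\text{both as } |\beta|\to0 \text{ and as } |\beta|\to\infty ,
\end{equation}
and in particular (\ref{eq:pole}) and (\ref{eq:tail}) hold.
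\end{theorem}

In words, the densities of $|\beta|$ and $\lambda$ agree up to constant factors on the whole half-line. At the origin, (\ref{eq:both}) replaces the family of lower bounds (\ref{eq:pole}) by the exact order.

The proof uses only that $Z$ has a symmetric density and that $\E{|W|^{\alpha+1}}$ is finite. It therefore applies unchanged to Laplace and Cauchy kernels. Replacing $Z$ by $\tau Z$, it also applies when an independent half-Cauchy global scale is integrated out.

The same triangle inequality identifies the asymptotic constant and bounds the error.

\begin{theorem}
\label{thm:constant}
In the setting of Theorem~\ref{thm:main}, for every $\beta\neq0$,
\[
	\left|\frac{2|\beta|\,\pi_t(\beta)}{f_t(\log|\beta|)}-1\right|\le\frac{(\alpha+1)\,\E{|W|V}}{\sqrt{s^2+(\log|\beta|)^2}},
\]
where $\E{|W|V}<\infty$. Hence the ratio of the two sides of (\ref{eq:both}) tends to $C/2$ in both limits.
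\end{theorem}

\subsection{Log-Laplace Priors}

The log-Laplace prior is no longer needed for the log-$t$ result. \citet{SchmidtMakalic18} also use it as a benchmark for other priors, and its behaviour can be read directly from (\ref{eq:average}). Given scales $\psi_1,\psi_2>0$, put $a=1/\psi_1$ and $b=1/\psi_2$. Let $\pi_{\rm LL}$ be the marginal density when $f(\xi)=(a/2)e^{a\xi}$ for $\xi<0$ and $f(\xi)=(b/2)e^{-b\xi}$ for $\xi\ge0$.

\begin{theorem}
\label{thm:LL}
For $u=|\beta|>0$,
\begin{equation}
	\label{eq:LL}
	\pi_{\rm LL}(\beta)=\frac a2\,u^{a-1}\int_u^\infty z^{-a}\phi(z)\,dz+\frac b2\,u^{-b-1}\int_0^u z^{b}\phi(z)\,dz .
\end{equation}
As $u\to\infty$, $\pi_{\rm LL}(\beta)\asymp u^{-1-1/\psi_2}$. As $u\to0$,
\begin{enumerate}
	\item $\pi_{\rm LL}(\beta)\asymp u^{-1+1/\psi_1}$ if $\psi_1>1$;
	\item $\pi_{\rm LL}(\beta)\asymp\log(1/u)$ if $\psi_1=1$;
	\item $\pi_{\rm LL}(\beta)\asymp1$ if $\psi_1<1$.
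\end{enumerate}
\end{theorem}

These are two-sided versions of Theorems~2 and~3 of \citet{SchmidtMakalic18}. Their Theorem~1 is (\ref{eq:LL}) after substituting $z=u\sqrt v$ in the first integral and $z=\sqrt{2v}$ in the second.

\subsection{Kullback--Leibler Super-efficiency}

Knowing the exact order of the pole improves the risk bound at the origin. Let $y_1,\ldots,y_n$ be independent $N(0,1)$ observations, modelled as $N(\beta,1)$ with a prior $\Pi$ on $\beta$. Let $\hat p_k$ be the predictive density after $k$ observations, and let $D$ denote Kullback--Leibler divergence. The Ces\`aro risk at the origin is $R_n=n^{-1}\sum_{k=0}^{n-1}\E{D(\phi\,\|\,\hat p_k)}$.

\begin{theorem}
\label{thm:KL}
Under the log-$t$ prior, for all $\alpha>0$ and $\psi>0$,
\[
	R_n\le\frac{\alpha\log\log n+O(1)}{n}\qquad\text{as } n\to\infty .
\]
\end{theorem}

Theorem~5 of \citet{SchmidtMakalic18}, combined with (\ref{eq:pole}), gives $nR_n\le\varepsilon\log n+O(1)$ for each fixed $\varepsilon>0$. \citet{WomackYang19} give a bound of that form for two log-Cauchy priors. Like them, we use the inequality of \citet{ClarkeBarron90}; the gain comes entirely from Theorem~\ref{thm:main}.

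\subsection{Comparison with Earlier Proofs}
\label{sec:comparison}

To prove (\ref{eq:pole}), \citet{SchmidtMakalic18} first evaluate the log-Laplace marginal in terms of the generalized exponential integral and the incomplete gamma function. They then expand these functions at zero, show that the log-$t$ density dominates every log-Laplace density, and transfer the domination to the marginals. To prove (\ref{eq:tail}), they apply Theorem~6.1 of \citet{BarndorffNielsenEtAl82}, which supplies the passage from a regularly varying mixing density to its mixture. The proof of Theorem~\ref{thm:main} uses none of these steps.

\citet{WomackYang19} treat $\alpha=1$ with $\psi=\pi/2$ or $\psi=\pi$, again using incomplete gamma functions to bound the pole. \citet[Proposition~1]{HamuraEtAl22} obtain a tail of the form (\ref{eq:tail}) for a different mixing density, which is bounded near zero and gives no pole. The inequality
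\[
	1+\log(1+uv)\le\{1+\log(1+u)\}\{1+\log(1+v)\},\qquad u,v>0,
\]
which is used in that line of work to prove posterior robustness \citep[proof of Lemma~S1.1]{Hamura23}, is a close relative of (\ref{eq:shift}). Convolution on the logarithmic scale is used by \citet{TsukamotoSugasawa26} to find the pole and tails of a prior built from half-Cauchy and gamma scales.

The general method for such problems is the one familiar from the lemma of \citet{Breiman65}. One rescales the integral, dominates the integrand by Potter's bounds \citep[Theorem~1.5.6]{BinghamEtAl87}, deals with the range where those bounds do not apply, and passes to the limit. \citet[Theorems~2 and~4]{KulkarniEtAl26} carry this out for shrinkage priors, once at each end. Their statements assume positive indices, whereas the log-$t$ prior has index zero at both ends. Our proof shares the rescaling with this method and omits the other three steps. This is possible because (\ref{eq:shift}) is two-sided and valid for every $x$, so that its integral is already the conclusion. The price is generality: the argument exploits the form of the Student-$t$ density and does not cover arbitrary regularly varying mixing densities.

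\section{Future Work}

Two questions are left open by the bounds above.
\begin{itemize}
	\item The constants in (\ref{eq:main}) tend to one as $\psi\to\infty$ but degenerate as $\psi\to0$. Sharp bounds that are uniform in $\psi$ would describe the transition to ridge regression.
	\item Theorem~\ref{thm:KL} concerns one coefficient and a fixed $\psi$. It would be useful to have an analogue for many coefficients sharing a value of $\psi$ that is estimated from the data.
\end{itemize}

\section*{Appendix: Proofs}

\noindent{\em Proof of Proposition~\ref{prop:average}}. Substitute $z=|\beta|/\lambda$ in (\ref{eq:marginal}), so that $d\lambda/\lambda^2=-dz/|\beta|$. The density of $|Z|$ on $(0,\infty)$ is $2\phi$. \hfill$\Box$

\bigskip
\noindent{\em Proof of Proposition~\ref{prop:shift}}. The triangle inequality and the bound $r\ge s$ give
\begin{equation}
	\label{eq:triangle}
	|r(x)-r(x-w)|\le|w|\le\frac{|w|}{s}\min\{r(x),\,r(x-w)\}.
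\end{equation}
Thus $r(x)/r(x-w)$ and its reciprocal are both at most $1+|w|/s$. Raise these two inequalities to the power $\alpha+1$. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:main}}. Put $x=\log|\beta|$ and $w=W$ in (\ref{eq:shift}) and take expectations. By (\ref{eq:average}), this gives the two inner inequalities of (\ref{eq:main}). The outer ones hold because $V^{-1}>0$ almost surely, and because $V$ is at most a constant multiple of $|Z|^{-1/2}+|Z|^{1/2}$, which has finite mean.

Since $|x|^{\alpha+1}f_t(x)\to C$ as $x\to\pm\infty$, we obtain (\ref{eq:both}), which contains (\ref{eq:tail}). It also implies (\ref{eq:pole}), because $|\beta|^{-1/c}\,\bigl|\log|\beta|\bigr|^{-\alpha-1}\to\infty$ as $|\beta|\to0$ for every $c>0$. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:constant}}. Let $x=\log|\beta|$ and $\rho=r(x)/r(x-W)$, so that $2|\beta|\pi_t(\beta)/f_t(x)=\E{\rho^{\alpha+1}}$. By (\ref{eq:triangle}), $|\rho-1|\le\rho|W|/r(x)$ and $\rho\le1+|W|/s$. The mean value theorem then gives
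\[
	|\rho^{\alpha+1}-1|\le(\alpha+1)\max\{1,\rho\}^{\alpha}\,|\rho-1|\le\frac{(\alpha+1)\,|W|\,V}{r(x)}.
\]
Take expectations. The variable $|W|V$ is also at most a constant multiple of $|Z|^{-1/2}+|Z|^{1/2}$, so it has finite mean. The last claim follows from $r(x)\to\infty$ and $|x|^{\alpha+1}f_t(x)\to C$ as $x\to\pm\infty$. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:LL}}. In (\ref{eq:average}), $f(\log u-\log z)$ equals $(a/2)(u/z)^a$ for $z>u$ and $(b/2)(z/u)^b$ for $z\le u$. This gives (\ref{eq:LL}).

As $u\to\infty$, the second integral in (\ref{eq:LL}) tends to a finite positive limit. The first term is at most $a\,\mathbb{P}(Z>u)/(2u)$, which decays faster than any power. Hence $\pi_{\rm LL}(\beta)\asymp u^{-b-1}$.

As $u\to0$, the second term stays between $0$ and $\phi(0)/2$. Since $\phi(1)\le\phi\le\phi(0)$ on $[0,1]$, the first integral is of order $1+\int_u^1z^{-a}\,dz$. This is of order $1$, $\log(1/u)$ or $u^{1-a}$ according as $a<1$, $a=1$ or $a>1$. Multiplying by $u^{a-1}$ gives the three cases. \hfill$\Box$

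\bigskip
\noindent{\em Proof of Theorem~\ref{thm:KL}}. Let $S=y_1+\cdots+y_n$ and $A=[-\delta,\delta]$ with $\delta>0$. The product of the predictive densities $\hat p_k(y_{k+1})$ is the marginal likelihood, so
\[
	nR_n=-\E{\log\int e^{\beta S-n\beta^2/2}\,\Pi(d\beta)}\le\frac{n\delta^2}{2}-\log\Pi(A).
\]
This is the inequality of \citet{ClarkeBarron90}. To verify it, restrict the integral to $A$, apply Jensen's inequality under $\Pi(\cdot\vbar A)$, and use $\E{S}=0$. Now take $\delta=n^{-1/2}$. By (\ref{eq:main}) and (\ref{eq:t}),
\[
	\Pi(A)=2\int_0^\delta\pi_t(\beta)\,d\beta\ge\E{V^{-1}}\int_{-\infty}^{-(\log n)/2}f_t(x)\,dx\asymp(\log n)^{-\alpha},
\]
and hence $nR_n\le\alpha\log\log n+O(1)$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen et~al.(1982)]{BarndorffNielsenEtAl82}
O.~Barndorff-Nielsen, J.~Kent and M.~S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. {\em International Statistical Review}, 50:145--159, 1982.

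\bibitem[Bingham et~al.(1987)]{BinghamEtAl87}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. {\em Regular Variation}. Cambridge University Press, 1987.

\bibitem[Breiman(1965)]{Breiman65}
L.~Breiman. On some limit theorems similar to the arc-sin law. {\em Theory of Probability and its Applications}, 10:323--331, 1965.

\bibitem[Carvalho et~al.(2010)]{CarvalhoPolson10}
C.~M. Carvalho, N.~G. Polson and J.~G. Scott. The horseshoe estimator for sparse signals. {\em Biometrika}, 97:465--480, 2010.

\bibitem[Clarke and Barron(1990)]{ClarkeBarron90}
B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. {\em IEEE Transactions on Information Theory}, 36:453--471, 1990.

\bibitem[Gr\"ochenig(2007)]{Grochenig07}
K.~Gr\"ochenig. Weight functions in time-frequency analysis. {\em Fields Institute Communications}, 52:343--366, 2007.

\bibitem[Hamura(2023)]{Hamura23}
Y.~Hamura. A simple proof of posterior robustness. arXiv:2301.06099, 2023.

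\bibitem[Hamura et~al.(2022)]{HamuraEtAl22}
Y.~Hamura, K.~Irie and S.~Sugasawa. Log-regularly varying scale mixture of normals for robust regression. {\em Computational Statistics and Data Analysis}, 173:107517, 2022. arXiv:2005.02800.

\bibitem[Kulkarni et~al.(2026)]{KulkarniEtAl26}
R.~Kulkarni, A.~DasGupta and B.~Vidakovic. Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330, 2026.

\bibitem[Polson and Scott(2010)]{PolsonScott10}
N.~G. Polson and J.~G. Scott. Shrink globally, act locally: sparse Bayesian regularization and prediction. In {\em Bayesian Statistics 9}. Oxford University Press, 2010.

\bibitem[Schmidt and Makalic(2018)]{SchmidtMakalic18}
D.~F. Schmidt and E.~Makalic. Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321, 2018.

\bibitem[Tsukamoto and Sugasawa(2026)]{TsukamotoSugasawa26}
S.~Tsukamoto and S.~Sugasawa. Bayesian regression with interactions via shared ordered factor shrinkage. arXiv:2612.44246, 2026.

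\bibitem[Womack and Yang(2019)]{WomackYang19}
A.~Womack and Z.~Yang. Heavy tailed horseshoe priors. arXiv:1903.00928, 2019.

\end{thebibliography}

\end{document}
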